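\documentclass[a4paper,10pt]{amsart}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\g}{\gamma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\ot}{\otimes}
\newcommand{\ip}[1]{\langle #1\rangle}

\title[The Malliavin derivative on vector-valued chaos]
{The Malliavin derivative on Wiener-It\^o chaos and the geometry of Banach spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
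Maas proved that the Malliavin derivative is an $L^p$-isomorphic embedding on
the $m$-th Wiener-It\^o chaos with values in any Banach space $E$, for
$1\le p<\infty$. We study the growth of its norm in $m$, for $E\neq\{0\}$ and
an infinite dimensional Gaussian space. The order is $m^{1/2}$ if and only if
$E$ is $K$-convex and $p>1$. It is $m^{1/2+o(1)}$ if $E$ has finite cotype, and
$m$ otherwise. For Banach lattices we obtain the exact order in all cases: the
only possibilities are $\sqrt m$, $\sqrt{m\log m}$ and $m$. The second one
occurs for real valued chaos in $L^1$. For spaces without finite cotype we also
find the best constants in the vector-valued Wiener-It\^o isomorphism, when
radonifying norms are computed with $p$-th moments.
\end{abstract}

\maketitle

\section{Introduction}

Two identities underlie much of the $L^2$-theory of Malliavin calculus
\cite{Nu06}. The $m$-th Wiener-It\^o chaos is isometric to a symmetric tensor
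power, and on this chaos the Malliavin derivative $D$ multiplies norms by
$\sqrt m$. Both identities rest on orthogonality, which is not available for
random variables with values in a Banach space $E$.

Maas \cite{Ma10} showed by means of decoupling that they survive as
equivalences of norms. Let $\cH_m(E)$ be the $m$-th $E$-valued chaos over a
Hilbert space $H$, and let $1\le p<\infty$. By \cite[Theorem 3.2]{Ma10} the
Wiener-It\^o isometry $\Phi_m$ extends to an isomorphism from a space of
symmetric $\g$-radonifying operators onto $\cH_m(E)$, and by
\cite[Theorem 5.3]{Ma10},
\begin{equation}\label{eq:maas}
 \|DF\|_{L^p(\Omega;\g(H,E))}\eqsim_{p,m}\|F\|_{L^p(\Omega;E)},
 \qquad F\in\cH_m(E).
\end{equation}
The dependence on $m$ is not specified in these theorems. The purpose of this
paper is to find it, and to relate it to the geometry of $E$.

Let us recall what is known. If $E$ is a UMD space and $p>1$, then both
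constants in \eqref{eq:maas} are of order $\sqrt m$, by Pisier's form of Meyer's
inequalities \cite{Pi88}; see \cite[Remark 5.4]{Ma10}. A standard use of
Mehler's formula shows that $K$-convexity is enough for this. In arbitrary
spaces there is an upper bound of order $m$. It follows from an argument of
Maurey and Pisier which is recorded by Eskenazis and Ivanisvili \cite{EI20a},
and for tetrahedral polynomials it is the one-block decoupling inequality of
O'Donnell and Zhao \cite{OZ16}. Carando, Marceca and Sevilla-Peris
\cite[Section 4]{CMS21} treat the analogous problem for holomorphic polynomials
in complex Gaussian and Steinhaus variables. For real valued polynomials of
degree at most $m$ and $p\ge2$, the bound $\sqrt m$ has been proved by Chen,
Chewi, Lu and Zhang \cite{CCLZ26}, after earlier work in \cite{EI20a,Ko26}. They
also observe that the product of the coordinates rules out such a bound for
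$p=1$. We have found no upper bound of smaller order than $m$ in the literature
when $E$ is not $K$-convex or $p=1$.

We now describe our results. Throughout, $E\ne\{0\}$ is a real Banach space,
$1\le p<\infty$, $H$ is infinite dimensional, and $\g$-norms are computed with
$p$-th moments (see Section \ref{sec:prel}). We write $\beta_{m,p}(E)$ for the
norm of $D:\cH_m(E)\to L^p(\Omega;\g(H,E))$. For Banach lattices the problem has
a complete solution. Corollary \ref{cor:lattice} states that in this case
\begin{equation}\label{eq:three}
 \beta_{m,p}(E)\eqsim_{p,E}
 \begin{cases}
 \sqrt m & \text{if $E$ is $K$-convex and $p>1$,}\\
 m & \text{if $E$ does not have finite cotype,}\\
 \sqrt{m\log(em)} & \text{in all other cases.}
 \end{cases}
\end{equation}
The main point is the upper estimate in the last line (Theorem
\ref{thm:lattice}). To our knowledge it is new already for $E=\R$ and $p=1$,
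where it reads
$$ \E\|DF\|_H\lesssim\sqrt{m\log(em)}\;\E|F|,\qquad F\in\cH_m(\R).$$
It is derived from a monotonicity formula along the Ornstein-Uhlenbeck
semigroup.

The first two lines of \eqref{eq:three}, and the lower estimate in the third,
hold for all Banach spaces. In particular, the order $\sqrt m$ characterises
$K$-convexity when $p>1$ (Theorem \ref{thm:Kconvex}). Without a lattice
structure we prove in Theorem \ref{thm:cotype} that every space of finite cotype
satisfies
$$ \beta_{m,p}(E)\le C\sqrt m\,\exp\big(C\sqrt{\log m}\big),$$
where $C$ depends only on $p$ and $E$. Hence the exponent
$\lim_m\log\beta_{m,p}(E)/\log m$ exists for every Banach space and equals
either $\frac12$ or $1$. For spaces of finite cotype which are not $K$-convex
and do not embed into a lattice of finite cotype, we determine this exponent but
not the exact order.

Spaces without finite cotype are considered first, in Section \ref{sec:chaos}.
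In every Banach space one has, with $\kappa_m=(m^m/m!)^{1/2}$ and
$\alpha_m=\sqrt m\,(1-\frac1m)^{(m-1)/2}$,
$$ \kappa_m^{-1}\|T\|\le\|(\Phi_m\ot I)T\|_p\le\kappa_m\|T\|,
 \qquad \alpha_m\|F\|_p\le\|DF\|_p\le m\|F\|_p .$$
These inequalities follow from known arguments. The first pair is the Gaussian
decoupling inequality of Kwapie\'n \cite{Kw87} and Arcones and Gin\'e
\cite{AG93}. Theorem \ref{thm:sharp} shows that all four constants are best
possible, for each $m$ and $p$, in every space without finite cotype.

\section{Preliminaries}\label{sec:prel}

\subsection{Vector-valued chaos}

Let $H$ be a real separable infinite dimensional Hilbert space with orthonormal
basis $(u_j)_{j\ge1}$, let $W$ be an isonormal process on $H$, and put
$\g_j=W(u_j)$. We identify $\R^n$ with the span of $u_1,\dots,u_n$ and denote
its standard Gaussian measure by $\mu_n$. When $n$ is understood we write
$\g=(\g_1,\dots,\g_n)$, and we let $\g^{(k)}$ and $\widetilde\g^{(k)}$, $k\ge1$,
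be independent copies of $\g$. The symbols $\lesssim$ and $\eqsim$ carry as
subscripts the parameters on which the constants may depend.

A symmetric $m$-linear map $T:(\R^n)^m\to E$ is called an elementary operator.
We associate with it the polynomials
$$ R(\xi)=T(\xi,\dots,\xi),\qquad f(x)=\int_{\R^n}R(x+iy)\,d\mu_n(y),$$
and the random variables
$$ F=f(\g),\qquad \widetilde F=T(\g^{(1)},\dots,\g^{(m)}).$$
Thus $f$ is the $E$-valued polynomial obtained from $R$ by replacing each power
of a coordinate by the monic Hermite polynomial of the same degree. In the
notation of \cite{Ma10} we have $(\Phi_m\ot I)T=F/\sqrt{m!}$. We use the norms
\begin{equation}\label{eq:norms}
 \|T\|_{\g_p^m}=\|\widetilde F\|_p,\qquad
 \|DF\|_p=\big\|f'(\g^{(1)})\g^{(2)}\big\|_p ,
\end{equation}
where $f'(x)y=\sum_j y_j\partial_jf(x)$ and the norms on the right are those of
$L^p(\Omega;E)$. For $p=2$ these are the norms of $\g^m(H,E)$ and
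$L^2(\Omega;\g(H,E))$ in \cite{Ma10}. By the Kahane-Khintchine inequalities, our
convention changes $\|DF\|_p$ at most by a factor depending only on $p$.

The completion of the elementary operators is the space $\g^{\odot m}(H,E)$ of
symmetric $\g$-radonifying operators, and the closure in $L^p(\Omega;E)$ of the
corresponding variables $F$ is $\cH_m(E)$. We set
$$\beta_{m,p}(E)=\sup\{\|DF\|_p: F\in\cH_m(E),\ \|F\|_p\le1\},\qquad m\ge1.$$
By \cite[Theorems 3.2 and 5.3]{Ma10} it suffices to prove all our estimates for
elementary operators. The letters $T,R,f,F,\widetilde F$ will be related as
above.

The Ornstein-Uhlenbeck semigroup on $\R^n$ is given by Mehler's formula
$$ P(t)g(x)=\int_{\R^n}g\big(e^{-t}x+\sqrt{1-e^{-2t}}\,y\big)\,d\mu_n(y).$$
Its generator is $L=\Delta-x\cdot\nabla$, and $P(t)f=e^{-mt}f$.

For $s\in\R^d$ we define
$$ F[s]=\widetilde\E\,R\Big(\sum_{j=1}^d s_j(\g^{(j)}+i\widetilde\g^{(j)})\Big),$$
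where $\widetilde\E$ integrates out the variables $\widetilde\g^{(j)}$. This is
a homogeneous polynomial of degree $m$ in $s$ with coefficients in
$L^p(\Omega;E)$. We need the following standard properties.

\begin{lem}\label{lem:wick}
Let $T$ be an elementary operator and let $s\in\R^d$.
\begin{enumerate}
\item We have $\|F[s]\|_p=|s|^m\|F\|_p$.
\item For every orthogonal matrix $U$ the processes $(F[Us])_s$ and $(F[s])_s$
have the same law.
\item Let $\Pi$ be the orthogonal projection onto a subspace $V\subset\R^d$, and
let $\cF_V$ be generated by the vectors $\sum_jv_j\g^{(j)}$, $v\in V$. Then
$\E(F[s]\,|\,\cF_V)=F[\Pi s]$.
\item If $d\ge m$, the coefficient of $s_1\cdots s_m$ in $F[s]$ is
$m!\,\widetilde F$. If $d\ge2$, the coefficient of $s_1^{m-1}s_2$ is
$f'(\g^{(1)})\g^{(2)}$.
\end{enumerate}
\end{lem}

\begin{proof}
If $|s|=1$, then $F[s]=f(\sum_js_j\g^{(j)})$, and (1) follows by homogeneity.
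Part (2) is the rotation invariance of Gaussian measures. For (3), write
$s=\Pi s+s'$. The vector $\sum_js'_j(\g^{(j)}+i\widetilde\g^{(j)})$ is
independent of the analogous vectors formed with elements of $V$. Its law is
invariant under multiplication by unimodular scalars, so every non-constant
holomorphic monomial in its coordinates has mean zero. Now (3) follows by Taylor
expansion of $R$. Part (4) follows from the multilinearity of $T$.
\end{proof}

\subsection{Geometry of Banach spaces}\label{subsec:geom}

General references for this subsection are \cite{HNVW17,LT79}. The space $E$ has
cotype $q\in[2,\infty)$ if
$(\sum\|x_j\|^q)^{1/q}\lesssim_{q,E}\E\|\sum\varepsilon_jx_j\|$ for all finite
sequences in $E$, where the $\varepsilon_j$ are independent random signs. In
this case $L^p(\Omega;E)$ has cotype $\max\{p,q\}$. The space $E$ is $K$-convex
if the projection onto the first chaos is bounded on $L^r(\Omega;E)$ for some,
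equivalently for all, $1<r<\infty$. We denote its norm by $K_r(E)$. We shall use
the following theorems.
\begin{itemize}
\item (Maurey and Pisier \cite{MP76}) If $E$ does not have finite cotype, then
every finite dimensional normed space embeds into $E$ with distortion
arbitrarily close to $1$.
\item (Pisier \cite{Pi82}) If $E$ is not $K$-convex, then every $\ell_1^k$
embeds into $E$ with distortion arbitrarily close to $1$.
\item (\cite[Theorem 1.f.7 and Proposition 1.d.8]{LT79}) For all sufficiently
large $q<\infty$, a Banach lattice of finite cotype has an equivalent lattice
norm which is $q$-concave with constant one. This means that
$\sum\|x_j\|^q\le\|(\sum|x_j|^q)^{1/q}\|^q$ for all finite sequences.
\end{itemize}

\section{Wiener-It\^o chaos in spaces without finite cotype}\label{sec:chaos}

In this section we identify the best constants in the theorems of Maas which are
valid for all Banach spaces. Put
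$$\kappa_m=\Big(\frac{m^m}{m!}\Big)^{1/2},\qquad
 \alpha_m=\max_{a_1^2+a_2^2\le1}m\,a_1^{m-1}a_2
 =\sqrt m\Big(1-\frac1m\Big)^{(m-1)/2},$$
with $\alpha_1=1$. Note that $\sqrt{m/e}\le\alpha_m\le\sqrt m$.

\begin{thm}\label{thm:sharp}
Let $E$ be a Banach space, let $1\le p<\infty$, and let $m\ge1$. With the norms
\eqref{eq:norms} we have, for $T\in\g^{\odot m}(H,E)$ and $F\in\cH_m(E)$,
\begin{align}
 \kappa_m^{-1}\|T\|_{\g_p^m}&\le\|(\Phi_m\ot I)T\|_p\le\kappa_m\|T\|_{\g_p^m},
 \label{eq:WI}\\
 \alpha_m\|F\|_p&\le\|DF\|_p\le m\|F\|_p.\label{eq:D}
\end{align}
If $E$ does not have finite cotype, none of the four constants can be improved.
In particular, $\beta_{m,p}(E)=m$ for such spaces.
\end{thm}

\begin{proof}
Let $a\in\R^d$ be a unit vector and let $V=\R a$. By Lemma \ref{lem:wick}(3),
$\E(F[s]\,|\,\cF_V)=(a\cdot s)^mF[a]$. Comparing coefficients and using the
contractivity of conditional expectations, we obtain
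$$ |a_1\cdots a_m|\,\|F\|_p\le\|\widetilde F\|_p,\qquad
 m|a_1^{m-1}a_2|\,\|F\|_p\le\|DF\|_p .$$
Optimising over $a$ gives the upper bound in \eqref{eq:WI} and the lower bound
in \eqref{eq:D}. Next, $m!\,\widetilde F$ is the average of
$\varepsilon_1\cdots\varepsilon_mF[\varepsilon]$ over
$\varepsilon\in\{-1,1\}^m$, so that $m!\,\|\widetilde F\|_p\le m^{m/2}\|F\|_p$.
Finally, $\theta\mapsto F[(\cos\theta,\sin\theta)]$ is a trigonometric
polynomial of degree at most $m$ with constant norm $\|F\|_p$, and its
derivative at $0$ has norm $\|DF\|_p$. Bernstein's inequality, which extends to
vector-valued functions by duality, gives the upper bound in \eqref{eq:D}.

We turn to optimality. Let $k=\max\{m,2\}$, let $S$ be a real homogeneous
polynomial of degree $m$ on $\R^k$, and let $\check S$ be the associated
symmetric $m$-linear form. For $n\ge k$ let $\mathcal A_n$ be the set of
$k\times n$ matrices of operator norm at most $1$. The polynomial
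$$ R_n(\xi)=\big(S(A\xi)\big)_{A\in\mathcal A_n},\qquad\xi\in\R^n,$$
takes values in a finite dimensional subspace of $C(\mathcal A_n)$. Let
$f_n,F_n,\widetilde F_n$ be associated with $R_n$. The covariance of $A\g$ is
dominated by the identity on $\R^k$. Therefore
$$ f_n(x)(A)=S(Ax)+S_A(Ax),$$
where $S_A$ is a polynomial on $\R^k$ of degree less than $m$ whose coefficients
are bounded uniformly in $n$ and $A$.

Let $G$ be the $n\times k$ matrix with columns
$n^{-1/2}\g^{(1)},\dots,n^{-1/2}\g^{(k)}$, and let $\sigma_-$ and $\sigma_+$ be
its smallest and largest singular values. The set $\{AG:A\in\mathcal A_n\}$ is
contained in $\sigma_+\mathcal A_k$. It contains every
$B\in\sigma_-\mathcal A_k$, as one sees by taking $A=B(G^*G)^{-1}G^*$. By the
law of large numbers $\sigma_\pm\to1$ almost surely as $n\to\infty$. Moreover,
each moment of $\sigma_+^2\le\operatorname{tr}G^*G$ is bounded in $n$. It
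follows that
\begin{align*}
 n^{-m/2}\|F_n\|_p&\to\max_{B\in\mathcal A_k}|S(Be_1)|,\\
 n^{-m/2}\|\widetilde F_n\|_p&\to\max_{B\in\mathcal A_k}|\check S(Be_1,\dots,Be_m)|,\\
 n^{-m/2}\|DF_n\|_p&\to\max_{B\in\mathcal A_k}|S'(Be_1)Be_2|.
\end{align*}

For $S(\xi)=\xi_1^m$ the three limits are $1$, $m^{-m/2}$ and $\alpha_m$. This
matches the upper bound in \eqref{eq:WI} and the lower bound in \eqref{eq:D}.
For $S(\xi)=\xi_1\cdots\xi_m$ the first limit is $m^{-m/2}$, and the choice
$B=I$ shows that the second is at least $1/m!$. This matches the lower bound in
\eqref{eq:WI}. For $S(\xi)=\operatorname{Im}(\xi_1+i\xi_2)^m$ the first limit is
$1$ and the third is at least $m$. The Maurey-Pisier theorem transfers these
examples to every space without finite cotype.
\end{proof}

\begin{rem}
Only the optimality is claimed as new. For \eqref{eq:WI} see
\cite{Kw87,AG93,dlPG99}. The proof of the upper bound in \eqref{eq:D} is that of
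Maurey and Pisier \cite{EI20a}, and the lower bound is a real counterpart of the
one-variable decoupling in \cite[Section 4]{CMS21}. In the white noise case $F$
is the multiple stochastic integral of $T$, so the theorem also gives the best
constants in the equivalence of norms in \cite[Theorem 4.2]{Ma10}.
\end{rem}

\section{The Malliavin derivative and $K$-convexity}\label{sec:Kconvex}

By \eqref{eq:D}, the lower estimate $\|DF\|_p\ge\sqrt{m/e}\,\|F\|_p$ requires no
assumption on $E$. We now decide when it can be reversed.

We start from a well-known consequence of Mehler's formula. Fix $x\in\R^n$ and
$t>0$. Integration by parts shows that the first chaos component of
$y\mapsto f(e^{-t}x+\sqrt{1-e^{-2t}}\,y)$ is
$e^{-mt}\sqrt{e^{2t}-1}\,f'(x)y$. If $E$ is $K$-convex and $1<r<\infty$, it
follows that
\begin{equation}\label{eq:mehler}
 \Big(\int\|f'(x)y\|^r\,d\mu_n(y)\Big)^{1/r}
 \le K_r(E)\frac{e^{mt}}{\sqrt{2t}}\,\big(P(t)\|f\|^r\big)^{1/r}(x).
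\end{equation}
In the other direction we use the product of the coordinates, which is also the
scalar example in \cite{CCLZ26}.

\begin{thm}\label{thm:Kconvex}
Let $E\ne\{0\}$ be a Banach space and let $1\le p<\infty$. If $E$ is $K$-convex
and $p>1$, then $\beta_{m,p}(E)\le K_p(E)\sqrt{em}$ for all $m\ge1$. In all
other cases,
$$\beta_{m,p}(E)\ge\tfrac16\sqrt{m\log(em)},\qquad m\ge1.$$
\end{thm}

\begin{proof}
The first assertion follows by integrating the $p$-th power of \eqref{eq:mehler}
with $r=p$ and $t=1/(2m)$.

Let $F=\g_1\cdots\g_m$. Under the probability measure with density $|F|/\E|F|$,
the variables $\g_j^2/2$ are independent and standard exponential. Consequently,
if $\xi_1,\dots,\xi_m$ denote such variables,
$$\frac{\|DF\|_1}{\|F\|_1}
 =\frac1{\sqrt\pi}\,\E\Big(\sum_{j=1}^m\frac1{\xi_j}\Big)^{1/2}
 \ge\frac1{\sqrt\pi}\,\E Z^{1/2},\qquad
 Z:=\sum_{j=1}^m\min\{\xi_j^{-1},m\}.$$
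We have $\E Z\ge\frac me\int_0^1\min\{t^{-1},m\}\,dt=\frac me\log(em)$ and
$\operatorname{Var}Z\le m\,\E Z\le e(\E Z)^2$. By H\"older's inequality,
$$\E Z^{1/2}\ge(\E Z)^{3/2}(\E Z^2)^{-1/2}\ge\tfrac12(\E Z)^{1/2}.$$
Since $2\sqrt{\pi e}<6$, this proves the claim for $p=1$.

Now let $p$ be arbitrary and suppose that $E$ is not $K$-convex. Let
$F_1,\dots,F_k$ be copies of $F$ in disjoint sets of variables, and put
$G_k=k^{-1}(F_1,\dots,F_k)\in\cH_m(\ell_1^k)$. The law of large numbers in $L^p$
gives $\|G_k\|_p\to\|F\|_1$, whereas $\|DG_k\|_p\ge\|DG_k\|_1=\|DF\|_1$. We
conclude by Pisier's theorem.
\end{proof}

\section{The Malliavin derivative in Banach lattices}\label{sec:lattice}

The aim of this section is to show that the lower bound in Theorem
\ref{thm:Kconvex} has the correct order in lattices of finite cotype. In view of
\eqref{eq:mehler} we have to estimate $(P(t)g^r)^{1/r}$, with $r>1$, in norms
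such as that of $L^1$. This is impossible for general functions $g$. We will see
that for the modulus of a chaos of order $m$ it can be done up to times of order
$1/(m\log(em))$.

Let $\cK_m$ be the set of all continuous functions $g:\R^n\to[0,\infty)$ of
polynomial growth which satisfy
$$ P(s)g\ge e^{-ms}g,\qquad s\ge0.$$
This is a convex cone which contains the positive constants and is invariant
under $P(t)$. It also contains $\|f\|$ for every polynomial $f$ associated with
an elementary operator of order $m$, because $P(s)\|f\|\ge\|P(s)f\|$.

\begin{lem}\label{lem:cone}
Let $g\in\cK_m$.
\begin{enumerate}
\item For $r\ge1$ and $t\ge0$ we have $(P(t)g^r)^{1/r}\in\cK_m$.
\item For $q\ge2$ we have $\|g\|_{L^q(\mu_n)}\le(3\sqrt q)^m\|g\|_{L^1(\mu_n)}$.
\end{enumerate}
\end{lem}

\begin{proof}
(1) Put $U(x,y)=g(e^{-t}x+\sqrt{1-e^{-2t}}\,y)$, so that $w:=(P(t)g^r)^{1/r}$
satisfies $w(x)=\|U(x,\cdot)\|_{L^r(\mu_n)}$. Letting the semigroup act in both
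variables, we find
$$P_x(s)P_y(s)U(x,y)=(P(s)g)\big(e^{-t}x+\sqrt{1-e^{-2t}}\,y\big)\ge e^{-ms}U(x,y).$$
We take $L^r$-norms in $y$. The contractivity of $P_y(s)$ and Minkowski's
inequality give $P(s)w\ge e^{-ms}w$.

(2) Nelson's hypercontractivity theorem with $e^{2s}=q-1$ yields
$\|g\|_q\le e^{ms}\|P(s)g\|_q\le(q-1)^{m/2}\|g\|_2$. Combining the case $q=4$
with $\|g\|_2\le\|g\|_1^{1/3}\|g\|_4^{2/3}$ gives $\|g\|_2\le3^m\|g\|_1$.
\end{proof}

Let $\cN$ be a lattice norm on $\R^d$ which is $q$-concave with constant one.
Powers, exponentials and logarithms of vectors are taken coordinatewise. The
function $z\mapsto\cN(z^{1/q})^q$ is superadditive and positively homogeneous on
$[0,\infty)^d$, hence concave. By Jensen's inequality,
\begin{equation}\label{eq:concave}
 \|\cN(w)\|_{L^q(\mu_n)}\le\cN\big((\|w_j\|_{L^q(\mu_n)})_{j=1}^d\big),
 \qquad w\in L^q(\mu_n;\R^d).
\end{equation}

The next proposition is the key step. As in the gradient estimates of Li and Yau
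\cite{LY86}, we work with the logarithm $\phi$ of a positive solution of the
heat equation and with its time derivative. The quantity which turns out to be
almost decreasing is the norm of $\exp(\phi-t\,\partial_t\phi)$.

\begin{prop}\label{prop:key}
Let $1\le p<\infty$, let $q\ge\max\{p,4\}$, and put
$r=\sqrt q/(\sqrt q-1)\in(1,2]$. Let $\cN$ be a lattice norm on $\R^d$ which is
$q$-concave with constant one, and let $g=(g_1,\dots,g_d)$ with $g_j\in\cK_m$.
Then for $0<t\le1$,
$$\big\|\cN\big((P(t)g^r)^{1/r}\big)\big\|_{L^p(\mu_n)}
 \le\Big(\frac{3\sqrt q}{t^3}\Big)^{mt}\,\|\cN(g)\|_{L^p(\mu_n)}.$$
\end{prop}

\begin{proof}
\emph{Step 1: Regularisation.} By dominated convergence we may replace $g_j$ by
$P(\varepsilon)g_j+\varepsilon$. Thus we assume that each $g_j$ is smooth and
bounded away from zero, and that all its derivatives have polynomial growth.
Then
$$\phi_t:=\tfrac1r\log P(t)g^r$$
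is smooth on $[0,1]\times\R^n$. The functions $e^{\phi}$ and $\phi$, and all
derivatives of $\phi$, have polynomial growth in $x$, uniformly in $t$.

Let $\chi$ be a smooth probability density supported in $[-\delta,\delta]^d$,
and put
$$h(\zeta)=\int_{\R^d}\cN(e^{\zeta+\eta})^p\chi(\eta)\,d\eta,\qquad\zeta\in\R^d.$$
The function $h$ is smooth, each of its derivatives is bounded by a multiple of
$h$, and
\begin{equation}\label{eq:happrox}
 e^{-p\delta}\cN(e^\zeta)^p\le h(\zeta)\le e^{p\delta}\cN(e^\zeta)^p.
\end{equation}
Since $\cN$ is monotone and homogeneous, the partial derivatives $h_j$ satisfy
$h_j\ge0$ and $\sum_jh_j=ph$. On $(0,\infty)^d$ the function
$z\mapsto h(\log z)$ is convex, and $z\mapsto h(\frac1q\log z)$ is concave
because $p\le q$. Computing their Hessians, we obtain
$\operatorname{diag}(h_j)\le h''\le q\operatorname{diag}(h_j)$. At each point we
can therefore write
\begin{equation}\label{eq:hessian}
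 h''=\Theta A\Theta,\qquad\Theta=\operatorname{diag}(h_j^{1/2}),\qquad I\le A\le qI,
\end{equation}
with $A$ symmetric. (If $h_j=0$, the $j$-th row and column of $h''$ vanish, and
we take those of $A$ from the identity matrix.)

For $\psi:\R^n\to\R^d$ we set $\cM(\psi)=\frac1p\log\int h(\psi)\,d\mu_n$. This
functional is convex, by H\"older's inequality and the lattice inequality
$\cN(v^\theta w^{1-\theta})\le\cN(v)^\theta\cN(w)^{1-\theta}$.

\emph{Step 2: A differential inequality.} In this step all formulas are
understood coordinatewise, and a dot denotes the derivative in $t$. The heat
equation for $e^{r\phi}$ and Lemma \ref{lem:cone}(1) give
\begin{equation}\label{eq:phi}
 \dot\phi=L\phi+r|\nabla\phi|^2,\qquad
 L\phi+|\nabla\phi|^2=e^{-\phi}Le^{\phi}\ge-m .
\end{equation}
In particular $\dot\phi\ge-m$. Put $\zeta=\phi-t\dot\phi$. Then
$e^\zeta\le e^me^\phi$ has polynomial growth, which justifies the
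differentiations under the integral sign and the integration by parts below.
Differentiating the first identity in \eqref{eq:phi} we find
$$\dot\zeta=-t\ddot\phi=L(\zeta-\phi)+2r\,\nabla\phi\cdot\nabla(\zeta-\phi).$$
We write $L(\zeta-\phi)=L(\zeta+2(r-1)\phi)-(2r-1)L\phi$ and apply the
inequality in \eqref{eq:phi} to the last term. Since $0<2r-1\le3$, we arrive at
\begin{equation}\label{eq:zeta}
 \dot\zeta\le L\big(\zeta+2(r-1)\phi\big)
 +2r\,\nabla\phi\cdot\nabla\zeta-|\nabla\phi|^2+3m .
\end{equation}

\emph{Step 3: Monotonicity.} We multiply the $j$-th coordinate of
\eqref{eq:zeta} by $h_j(\zeta)$, sum over $j$, and integrate by parts. Let
$\Theta$ and $A$ be the matrices from \eqref{eq:hessian} at the point
$\zeta_t(x)$, and put $v_i=\Theta\,\partial_{x_i}\zeta$ and
$w_i=\Theta\,\partial_{x_i}\phi$. The result is
$$\frac d{dt}\int h(\zeta)\,d\mu_n\le3mp\int h(\zeta)\,d\mu_n
 +\sum_{i=1}^n\int Q_i\,d\mu_n,$$
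where
\begin{align*}
 Q_i&=-\ip{Av_i,v_i+2(r-1)w_i}+2r\ip{v_i,w_i}-|w_i|^2\\
 &=-\ip{Av_i,v_i}+2\ip{(rI-(r-1)A)v_i,w_i}-|w_i|^2\\
 &\le\ip{\big((rI-(r-1)A)^2-A\big)v_i,v_i}.
\end{align*}
Our choice of $r$ means that $r^2=q(r-1)^2$. Hence
$$(rI-(r-1)A)^2-A=(r-1)^2(A-I)(A-qI)\le0 .$$
It follows that $Q_i\le0$, and since $\zeta_0=\phi_0$,
\begin{equation}\label{eq:monotone}
 \cM(\phi_t-t\dot\phi_t)\le\cM(\phi_0)+3mt .
\end{equation}

\emph{Step 4: Integration.} Let $M(t)=\cM(\phi_t)-\cM(\phi_0)$. The function
$\sigma\mapsto\cM(\phi_t+\sigma\dot\phi_t)$ is convex. Because $\dot\phi\ge-m$,
it is finite on $[-t,0]$ and its left derivative at $0$ is $M'(t)$. Therefore
\eqref{eq:monotone} implies $M(t)-tM'(t)\le3mt$, that is, $(M(t)/t)'\ge-3m/t$.
Integrating over $[t,1]$ we obtain
$$M(t)\le tM(1)+3mt\log(1/t).$$
By \eqref{eq:happrox} we may let $\delta\downarrow0$. Thus the last inequality
also holds when $M(t)$ is the logarithm of
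$\|\cN(e^{\phi_t})\|_p/\|\cN(g)\|_p$.

It remains to estimate $M(1)$. Put $w=e^{\phi_1}$. Since $r\le q$ we have
$\|w_j\|_q\le\|g_j\|_q$. Using \eqref{eq:concave}, Lemma \ref{lem:cone}(2) and
the triangle inequality,
$$\|\cN(w)\|_p\le\|\cN(w)\|_q\le(3\sqrt q)^m\cN\big((\|g_j\|_1)_j\big)
 \le(3\sqrt q)^m\|\cN(g)\|_p .$$
Hence $M(1)\le m\log(3\sqrt q)$, which completes the proof.
\end{proof}

We can now prove the main result of this section.

\begin{thm}\label{thm:lattice}
Let $1\le p<\infty$. Suppose that $E$ is $K$-convex, or that $E$ is isomorphic
to a subspace of a Banach lattice of finite cotype. Then for all $m\ge1$,
$$\|DF\|_p\lesssim_{p,E}\sqrt{m\log(em)}\,\|F\|_p,\qquad F\in\cH_m(E).$$
\end{thm}

\begin{proof}
Let $q$, $r$ and $\cN$ be as in Proposition \ref{prop:key}, and let $Y$ be a
$K$-convex space. We first consider $E=Y^d$ with the norm
$\cN((\|y_j\|_Y)_j)$. Write $f=(f_1,\dots,f_d)$ and put
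$g_j=\|f_j\|_Y\in\cK_m$. Using \eqref{eq:concave}, the Kahane-Khintchine
inequalities, and \eqref{eq:mehler} for each $f_j$, we obtain for $x\in\R^n$,
\begin{align*}
 \Big(\int\|f'(x)y\|_E^p\,d\mu_n(y)\Big)^{1/p}
 &\le\cN\Big(\Big(\big\|y\mapsto f_j'(x)y\big\|_{L^q(\mu_n;Y)}\Big)_j\Big)\\
 &\lesssim_{q,Y}\frac{e^{mt}}{\sqrt t}\,\cN\big((P(t)g^r)^{1/r}(x)\big).
\end{align*}
Take $t=1/(m\log(em))$. Then $mt\le1$ and $t^{-1}\le m^2$, so that
$(3\sqrt q\,t^{-3})^{mt}\le3e^6\sqrt q$. Proposition \ref{prop:key} gives
\begin{equation}\label{eq:sums}
 \|DF\|_p\lesssim_{q,Y}\sqrt{m\log(em)}\,\|F\|_p,
\end{equation}
with a constant which does not depend on $d$ or $\cN$. The choice $d=1$ settles
the $K$-convex case.

In the other case we may assume that $E$ is itself a lattice of finite cotype.
Passing to the bidual, which has the same cotype, we may assume that $E$ is
order complete. After renorming, $E$ is $q$-concave with constant one for some
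$q\ge\max\{p,4\}$. By Freudenthal's spectral theorem, the finitely many
coefficients of $R$ can be approximated in norm by linear combinations of a
single finite family of disjoint positive vectors. The span of such a family is
a space $(\R^d,\cN)$ as above, so \eqref{eq:sums} applies to it with $Y=\R$.
Both sides of \eqref{eq:sums} are continuous in the coefficients, and the result
follows.
\end{proof}

\begin{cor}\label{cor:lattice}
Let $1\le p<\infty$ and let $E\ne\{0\}$ be a Banach lattice or a $K$-convex
Banach space.
\begin{enumerate}
\item If $E$ is $K$-convex and $p>1$, then $\beta_{m,p}(E)\eqsim_{p,E}\sqrt m$.
\item If $E$ does not have finite cotype, then $\beta_{m,p}(E)=m$.
\item In all other cases, $\beta_{m,p}(E)\eqsim_{p,E}\sqrt{m\log(em)}$.
\end{enumerate}
\end{cor}

\begin{proof}
Combine Theorems \ref{thm:sharp}, \ref{thm:Kconvex} and \ref{thm:lattice}.
\end{proof}

\begin{rem}
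The third case includes $E=\R$ with $p=1$, and $E=L^1(0,1)$ with any $p$.
Approximation by simple functions in \eqref{eq:sums} shows that the order is the
same for $E=L^1(0,1;Y)$ whenever $Y\ne\{0\}$ is $K$-convex.
\end{rem}

\section{The Malliavin derivative in spaces of finite cotype}\label{sec:cotype}

The argument of the previous section depends on taking moduli coordinatewise. In
this section we give a different argument, which uses nothing but cotype and
loses a subpolynomial factor.

\begin{thm}\label{thm:cotype}
Let $1\le p<\infty$, and let $E$ have cotype $q$ for an integer
$q\ge\max\{p,2\}$. Then for all $m\ge1$,
$$\|DF\|_p\lesssim_{p,q,E}\sqrt m\,\exp\big(3q\sqrt{\log m}\big)\,\|F\|_p,
 \qquad F\in\cH_m(E).$$
\end{thm}

The idea is to study the Fourier transform of $F[s]$ in the variable $s$, near a
fixed unit vector. By rotation invariance, one large Fourier coefficient
produces many others of the same norm. Cotype then forces large coefficients at
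higher frequencies, and eventually this contradicts the bound on the degree. We
run this argument backwards, as an induction from high to low frequencies.

Let $E_\C$ be a complexification of $E$ which contains $E$ isometrically, and
let $X=L^p(\Omega;E_\C)$. This space has cotype $q$. Hence there is $c\in(0,1]$
such that for all $\Lambda\ge1$ and $x_1,\dots,x_\Lambda\in X$,
\begin{equation}\label{eq:cotype}
 \int_{\T^\Lambda}\Big\|\sum_{j=1}^\Lambda e^{i\theta_j}x_j\Big\|\,d\theta
 \ge c\Big(\sum_{j=1}^\Lambda\|x_j\|^q\Big)^{1/q}
 \ge c\Lambda^{1/q}\cdot\frac1\Lambda\sum_{j=1}^\Lambda\|x_j\|,
\end{equation}
where $d\theta$ is the normalised Haar measure. We fix an integer $b\ge8e/c$, to
be specified later, and put $\Lambda=b^{3q}$.

Let $F$ be associated with an elementary operator, with $\|F\|_p=1$. For $N\ge1$
we define an $X$-valued polynomial of degree at most $m$ by
$$\Psi_N(s)=F\big[\big(1,(m\Lambda)^{-1/2}s\big)\big],\qquad s\in\R^N .$$
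By Lemma \ref{lem:wick}(1) we have $\|\Psi_N(s)\|\le e^{|s|^2/(2\Lambda)}$, and
therefore
\begin{equation}\label{eq:L2}
 \|\Psi_N\|_{L^2(\mu_N;X)}\le(1-2/\Lambda)^{-N/4}\le e^{N/\Lambda}.
\end{equation}
Consider the Fourier transform
$$x_N(\xi)=\int_{\R^N}e^{i\xi\cdot s}\,\Psi_N(s)\,d\mu_N(s),\qquad\xi\in\R^N.$$
By Lemma \ref{lem:wick}(2) its norm depends only on $|\xi|$, and we write
$\|x_N(\xi)\|=a_N(|\xi|)$. By Lemma \ref{lem:wick}(3), $x_N(\xi)$ is a
conditional expectation of $x_{N+1}(\xi,0)$, so that
\begin{equation}\label{eq:increasing}
 a_N(\rho)\le a_{N+1}(\rho),\qquad\rho\ge0.
\end{equation}
For an integer $k\ge1$ and $\lambda>0$ we say that $\mathrm A(k,\lambda)$ holds
if
$$a_{\Lambda k}(\rho)\le b^{-k}\qquad\text{for all }\rho\ge\sqrt{\lambda k}.$$

The induction starts from the Poisson tail estimate for the Hermite expansion of
a character, which is also used in \cite[Section 3]{HI26}.

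\begin{lem}\label{lem:start}
Let $\lambda_0=8+4\log b$. Then $\mathrm A(k,\lambda_0)$ holds for all $k\ge m$.
\end{lem}

\begin{proof}
The component of $e^{i\rho s_1}$ in the $j$-th chaos has squared $L^2$-norm
$e^{-\rho^2}\rho^{2j}/j!$. Only the components with $j\le m$ contribute to
$x_N(\rho e_1)$, and
$$e^{-\rho^2}\sum_{j\le m}\frac{\rho^{2j}}{j!}
 \le2^me^{-\rho^2}\sum_{j\ge0}\frac{(\rho^2/2)^j}{j!}=2^me^{-\rho^2/2}.$$
By \eqref{eq:L2} and the Cauchy-Schwarz inequality,
$a_{\Lambda k}(\rho)\le e^k2^{m/2}e^{-\rho^2/4}\le e^{2k-\rho^2/4}$.
\end{proof}

The inductive step combines Riesz products with a classical estimate for the
coefficients of a polynomial. We refer to \cite{EI20b} for related uses of
polynomial inequalities, and of cotype, on the discrete cube. If
$V(\tau)=\sum_{l\le d}\tau^lV_l$ takes values in a complex Banach space, then
\begin{equation}\label{eq:coeff}
 \|V_k\|\le\Big(\frac{ed}k\Big)^k\max_{-1\le\tau\le1}\|V(\tau)\|,
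 \qquad1\le k\le d.
\end{equation}
Indeed, suppose that the maximum is $1$. Bernstein's growth estimate
\cite{BE95} gives $\|V(z)\|\le(|z|+\sqrt{|z|^2+1})^d\le e^{d|z|}$ for $z\in\C$,
and \eqref{eq:coeff} is Cauchy's estimate on the circle $|z|=k/d$.

\begin{lem}\label{lem:step}
Let $k\ge1$. If $\mathrm A(l,\lambda)$ holds for all $l\ge bk$, then
$\mathrm A(k,3q\lambda)$ holds.
\end{lem}

\begin{proof}
Let $N=\Lambda k$, let $\rho\ge\sqrt{3q\lambda k}$, and put
$\omega=\rho/\sqrt k$. We define a polynomial
$V(\tau)=\sum_{l=0}^N\tau^lV_l$ with values in $L^1(\T^N;X)$ by
$$V(\tau)(\theta)=\int_{\R^N}\prod_{j=1}^N
 \big(1+\tau\cos(\omega s_j+\theta_j)\big)\,\Psi_N(s)\,d\mu_N(s).$$
For $-1\le\tau\le1$ the product is non-negative and has integral $1$ with
respect to $\theta$. Thus $\|V(\tau)\|\le e^k$ by \eqref{eq:L2}. Expanding the
product we find
\begin{equation}\label{eq:Vl}
 V_l(\theta)=2^{-l}\sum_{\varepsilon}e^{i\varepsilon\cdot\theta}\,x_N(\omega\varepsilon),
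\end{equation}
where the sum runs over all $\varepsilon\in\{-1,0,1\}^N$ with exactly $l$
non-zero entries.

Let $l>bk$. Since $\omega^2l\ge\lambda\cdot3ql$, it follows from
\eqref{eq:increasing} and $\mathrm A(3ql,\lambda)$ that
$a_N(\omega\sqrt l)\le b^{-3ql}=\Lambda^{-l}$. Hence
$$\|V_l\|\le\binom Nl\Lambda^{-l}\le\Big(\frac{ek}l\Big)^l\le2^{-l}.$$
Consequently $\sum_{l\le bk}\tau^lV_l$ is bounded by $e^k+1\le4^k$ on $[-1,1]$,
and \eqref{eq:coeff} yields
\begin{equation}\label{eq:upper}
 \|V_k\|\le(4eb)^k .
\end{equation}

To estimate $V_k$ from below, split $\{1,\dots,N\}$ into blocks $B_1,\dots,B_k$
of size $\Lambda$. For $\psi\in\T^k$ we translate all variables $\theta_j$ with
$j\in B_\nu$ by $\psi_\nu$, multiply by $e^{-i(\psi_1+\dots+\psi_k)}$, and
average over $\psi$. This operation is a contraction on $L^1(\T^N;X)$. In
\eqref{eq:Vl} it retains those $\varepsilon$ whose entries sum to $1$ on each
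block. For $l=k$ such a vector has exactly one non-zero entry in each block, and
this entry is $1$. Therefore
$$\|V_k\|\ge2^{-k}\int_{\T^N}\Big\|\sum_{j_1\in B_1,\dots,j_k\in B_k}
 e^{i(\theta_{j_1}+\dots+\theta_{j_k})}
 x_N\big(\omega(e_{j_1}+\dots+e_{j_k})\big)\Big\|\,d\theta .$$
All vectors in this sum have norm $a_N(\rho)$. Applying \eqref{eq:cotype} to
each of the $k$ blocks in turn, we obtain $\|V_k\|\ge(cb^3/2)^k\,a_N(\rho)$.
Together with \eqref{eq:upper} this gives
$$a_N(\rho)\le\Big(\frac{8e}{cb^2}\Big)^k\le b^{-k}.\qedhere$$
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cotype}]
By Lemmas \ref{lem:start} and \ref{lem:step} and induction on $j\ge0$, the
statement $\mathrm A(k,(3q)^j\lambda_0)$ holds for all integers $k\ge mb^{-j}$.
We choose
$$b=\big\lceil(8e/c)\exp\sqrt{\log m}\,\big\rceil,\qquad
 j=\big\lceil\sqrt{\log m}\,\big\rceil,\qquad\lambda=(3q)^j\lambda_0 .$$
Then $b^j\ge m$, so $\mathrm A(k,\lambda)$ holds for every $k\ge1$. By
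\eqref{eq:increasing} we have $a_1(\rho)\le b^{-k}$ for
$\rho\ge\sqrt{\lambda k}$, and by \eqref{eq:L2} we have
$a_1(\rho)\le e^{1/\Lambda}$ for all $\rho$. It follows that
$$\int_0^\infty\rho\,a_1(\rho)\,d\rho
 \le\frac\lambda2\Big(e^{1/\Lambda}+\sum_{k\ge1}b^{-k}\Big)\le\lambda .$$
We may therefore differentiate the Fourier inversion formula
$$\Psi_1(s)e^{-s^2/2}=\frac1{\sqrt{2\pi}}\int_\R e^{-i\xi s}x_1(\xi)\,d\xi$$
at $s=0$, which gives $\|\Psi_1'(0)\|\le\lambda$. By Lemma \ref{lem:wick}(4),
$\|\Psi_1'(0)\|=(m\Lambda)^{-1/2}\|DF\|_p$. We conclude that
$$\|DF\|_p\le\sqrt m\;b^{3q/2}(3q)^j(8+4\log b).$$
Since $\log(3q)\le q$ for $q\ge2$, the right-hand side is at most a constant
multiple of $\sqrt m\exp(3q\sqrt{\log m})$, with a constant depending only on
$q$ and $c$.
\end{proof}

Combining this result with Theorem \ref{thm:sharp} we obtain a dichotomy for
arbitrary Banach spaces.

\begin{cor}\label{cor:dichotomy}
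Let $E\ne\{0\}$ be a Banach space and let $1\le p<\infty$. With the norms
\eqref{eq:norms}, the following assertions are equivalent:
\begin{enumerate}
\item $E$ has finite cotype;
\item $\beta_{m,p}(E)=m^{1/2+o(1)}$ as $m\to\infty$;
\item $\beta_{m,p}(E)<m$ for at least one $m$.
\end{enumerate}
\end{cor}

\begin{proof}
Theorem \ref{thm:cotype} and the lower bound in \eqref{eq:D} show that (1)
implies (2). Clearly (2) implies (3), and (3) implies (1) by Theorem
\ref{thm:sharp}.
\end{proof}

\begin{rem}
We do not know whether the estimate of Theorem \ref{thm:lattice} holds in every
space of finite cotype, for instance in the space of trace class operators. If
it does, then Corollary \ref{cor:lattice} holds for all non-zero Banach spaces.
\end{rem}

\begin{thebibliography}{99}

\bibitem{AG93}
M.~A. Arcones and E.~Gin\'e, \emph{On decoupling, series expansions, and tail
behavior of chaos processes}, J. Theoret. Probab. \textbf{6} (1993), 101--122.

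\bibitem{BE95}
P.~Borwein and T.~Erd\'elyi, \emph{Polynomials and polynomial inequalities},
Graduate Texts in Mathematics, vol.~161, Springer, New York, 1995.

\bibitem{CMS21}
D.~Carando, F.~Marceca, and P.~Sevilla-Peris, \emph{Decoupling inequalities with
exponential constants}, arXiv:2012.15293.

\bibitem{CCLZ26}
F.~Chen, S.~Chewi, J.~Lu, and M.~S. Zhang, \emph{Sharp Gaussian divergence and
Bernstein-Markov inequalities}, arXiv:2609.32851.

\bibitem{dlPG99}
V.~H. de~la Pe\~na and E.~Gin\'e, \emph{Decoupling. From dependence to
independence}, Springer, New York, 1999.

\bibitem{EI20a}
A.~Eskenazis and P.~Ivanisvili, \emph{Dimension independent Bernstein-Markov
inequalities in Gauss space}, J. Approx. Theory \textbf{253} (2020), 105377.

\bibitem{EI20b}
A.~Eskenazis and P.~Ivanisvili, \emph{Polynomial inequalities on the Hamming
cube}, Probab. Theory Related Fields \textbf{178} (2020), 235--287.

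\bibitem{HI26}
S.~Heilman and P.~Ivanisvili, \emph{A counterexample to Mendel--Naor heat
smoothing for $1<p<2$}, arXiv:2612.36345.

\bibitem{HNVW17}
T.~Hyt\"onen, J.~van Neerven, M.~Veraar, and L.~Weis, \emph{Analysis in Banach
spaces. Vol.~II}, Springer, Cham, 2017.

\bibitem{Ko26}
E.~Kosov, \emph{Dimension-free Markov--Bernstein inequalities for product
measures}, arXiv:2606.13575.

\bibitem{Kw87}
S.~Kwapie\'n, \emph{Decoupling inequalities for polynomial chaos}, Ann. Probab.
\textbf{15} (1987), 1062--1071.

\bibitem{LY86}
P.~Li and S.-T. Yau, \emph{On the parabolic kernel of the Schr\"odinger
operator}, Acta Math. \textbf{156} (1986), 153--201.

\bibitem{LT79}
J.~Lindenstrauss and L.~Tzafriri, \emph{Classical Banach spaces II. Function
spaces}, Springer, Berlin, 1979.

\bibitem{Ma10}
J.~Maas, \emph{Malliavin calculus and decoupling inequalities in Banach spaces},
J. Math. Anal. Appl. \textbf{363} (2010), 383--398. Numbering as in
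arXiv:0801.2899.

\bibitem{MP76}
B.~Maurey and G.~Pisier, \emph{S\'eries de variables al\'eatoires vectorielles
ind\'ependantes et propri\'et\'es g\'eom\'etriques des espaces de Banach},
Studia Math. \textbf{58} (1976), 45--90.

\bibitem{Nu06}
D.~Nualart, \emph{The Malliavin calculus and related topics}, second ed.,
Springer, Berlin, 2006.

\bibitem{OZ16}
R.~O'Donnell and Y.~Zhao, \emph{Polynomial bounds for decoupling, with
applications}, arXiv:1512.01603.

\bibitem{Pi82}
G.~Pisier, \emph{Holomorphic semigroups and the geometry of Banach spaces}, Ann.
of Math. (2) \textbf{115} (1982), 375--392.

\bibitem{Pi88}
G.~Pisier, \emph{Riesz transforms: a simpler analytic proof of P.-A. Meyer's
inequality}, S\'eminaire de Probabilit\'es XXII, Lecture Notes in Math.,
vol.~1321, Springer, Berlin, 1988, pp.~485--501.

\end{thebibliography}

\end{document}
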